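\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
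\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{On eigenvectors of arbitrary convex processes in closed cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existence theorems for eigenvectors of a convex process in a weakly invariant cone assume that the process is closed and restrict its value at the origin. Further hypotheses are made when the cone contains lines. We show that existence requires none of these. Every convex process on $\R^n$ has an eigenvector with a nonnegative eigenvalue in every weakly invariant closed convex cone that is not a subspace, and no other convex cone has this property. We also prove that the theorem of Eising and Camlibel, which places an eigenvector outside the lineality space of the cone, holds with three of its four hypotheses removed and the fourth weakened. Finally, we give a version for locally compact cones in locally convex spaces.
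\end{abstract}

\section{Introduction}
Spectral tests for differential and difference inclusions with convex processes rest on theorems that produce an eigenvector in an invariant cone (see e.g.\ \cite[Thm.~4.1]{AFO}, \cite[Thm.~2.1]{PD}, \cite[Thm.~2.13]{Smirnov}). Let $H$ be a convex process and let $\cK\neq\{0\}$ be a closed convex cone that is weakly invariant, meaning that $H(x)$ meets $\cK$ whenever $x\in\cK$. Kaba and Camlibel \cite[Thm.~3.2]{KC} obtain an eigenvector in $\cK$ with a nonnegative eigenvalue if $\cK$ is pointed, $H$ is closed and $H(0)\cap\cK=\{0\}$. Eising and Camlibel \cite[Thm.~3.7]{EC} allow $\cK$ to contain lines. If $\cK$ is not a subspace, they find such an eigenvector outside the lineality space $\lin(\cK)$ under four hypotheses: $H$ is closed, $H(0)\cap\cK$ is a subspace, and the linear part of $H$ has an invariance property and a surjectivity property on $\lin(\cK)$. Their theorem underlies the tests for reachability and stabilizability in \cite{EC2}.

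Our main result, Theorem~\ref{thm:main}, applies to arbitrary convex processes. It shows that the first three hypotheses can be deleted, and that in the fourth the linear part of $H$ can be replaced by $H$ itself (Corollary~\ref{cor:test}). It also describes what remains true without surjectivity: the second hypothesis alone gives a generalized eigenvector outside $\lin(\cK)$. If the eigenvector may lie anywhere in $\cK$, then all four hypotheses can be deleted (Corollary~\ref{cor:exist}). This last statement has a converse. The closed convex cones other than subspaces are \emph{exactly} the convex cones in which weak invariance always yields an eigenvector with a nonnegative eigenvalue (Theorem~\ref{thm:cones}).

These results belong to the family of cone versions of the Perron--Frobenius theorem, for which we refer to \cite{KR,Tam}. For set-valued maps, the usual proof applies a fixed point theorem on a base of the cone, and this is where a closed graph and bounded values are used. A recent instance is \cite[Lem.~8]{KOW}, in work on the termination of linear constraint loops. We use no fixed point theorem, and to our knowledge the result is new for pointed cones as well. The converse is a conic analogue of Klee's theorem \cite{Klee1} that a convex subset of $\R^n$ with the fixed point property is compact.

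Several ingredients come from earlier work. Factoring out the lineality space and lifting eigenvectors back is the strategy of \cite{EC}. Separation arguments for the images of $H-\lambda I$, and extremal formulas for the largest eigenvalue, appear in Leizarowitz \cite{Leiz}; see also \cite[Thm.~3.2]{EC} and \cite[Thm.~9]{KOW}. The inwardness condition, which we use as a relaxation of weak invariance, is modeled on that of Halpern and Bergman \cite{HB}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} contains the main results. Section~\ref{sec:sharp} shows that the remaining assumptions are needed. Section~\ref{sec:lcs} treats infinite-dimensional spaces.

\section{Preliminaries}\label{sec:prelim}
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, $\cl$ and $\ri$ for closure and relative interior, and $\R_+=[0,\infty)$. All cones contain the origin. The \emph{lineality space} of a convex cone $\cK$ is $\lin(\cK)=\cK\cap-\cK$, and $\cK$ is \emph{pointed} if $\lin(\cK)=\{0\}$. The identity $-x=x'-(x+x')$ shows that
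\begin{equation}\label{eq:face}
x\in\cK\setminus\lin(\cK),\quad x'\in\cK\quad\Longrightarrow\quad x+x'\in\cK\setminus\lin(\cK).
\end{equation}
We will use the following case of \cite[Cor.~9.1.1]{Rock}. For closed convex cones $\cC_1$ and $\cC_2$ in a finite-dimensional space,
\begin{equation}\label{eq:closed}
\cC_1\cap\cC_2\text{ is a subspace}\quad\Longrightarrow\quad\cC_1-\cC_2\text{ is closed}.
\end{equation}

A set-valued map $H:\R^n\rightrightarrows\R^n$ is a \emph{convex process} if its graph $\gr(H)=\{(x,y)\mid y\in H(x)\}$ is a convex cone. In that case $H(x)+H(x')\subseteq H(x+x')$. The process is \emph{closed} if its graph is closed and \emph{linear} if its graph is a subspace. Its domain is $\dom(H)=\{x\mid H(x)\neq\emptyset\}$, and $H(\cS)$ is the union of the sets $H(x)$ over $x\in\cS$. Powers are defined by composition, and $(H-\lambda I)(x)=H(x)-\lambda x$. The \emph{minimal linear process} $L_-$ of $H$ and the \emph{restriction} $H_\cK$ of $H$ to a convex cone $\cK$ are given by
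\[
\gr(L_-)=\lin(\gr(H)),\qquad\gr(H_\cK)=\gr(H)\cap(\cK\times\cK).
\]

A vector $\xi\neq0$ is an \emph{eigenvector} of $H$ with \emph{eigenvalue} $\lambda\in\R$ if $\lambda\xi\in H(\xi)$. It is a \emph{generalized eigenvector} for $\lambda$ if $0\in(H-\lambda I)^q(\xi)$ for some $q\geq1$. The set of eigenvalues that have an eigenvector in $\cS$ is denoted by $\sigma(H,\cS)$. For a convex cone $\cK$ with $\cW=\lin(\cK)$, we define the \emph{reduced spectrum}
\[
\Lambda(H,\cK)=\{\lambda\in\R\mid(H-\lambda I)(x)\cap\cW\neq\emptyset\text{ for some }x\in\cK\setminus\cW\}.
\]
It consists of the eigenvalues modulo $\cW$, and it contains $\sigma(H,\cK\setminus\cW)$.

A convex cone $\cK$ is \emph{weakly $H$ invariant} if $H(x)\cap\cK\neq\emptyset$ for all $x\in\cK$. We call it \emph{$H$ inward} if
\begin{equation}\label{eq:inward}
\text{for every }x\in\cK\text{ there are }y\in H(x)\text{ and }\mu\in\R\text{ with }y+\mu x\in\cK.
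\end{equation}
The number $\mu$ may depend on $x$, and it can always be increased. Weakly invariant cones are inward, with $\mu=0$.

The next lemma describes the behavior of $H$ on the lineality space of an inward cone.

\begin{lemma}\label{lem:lin}
Let $H$ be a convex process, $\cK$ an $H$ inward convex cone and $\cW=\lin(\cK)$.
\begin{enumerate}[label=\roman*.]
\item If $H(0)\cap\cK\subseteq\cW$, then $\dom(H_\cW)=\cW$.
\item If $H(0)\cap\cK$ is a subspace, then $H_\cW$ is a linear process with domain $\cW$. In particular, $\cW$ is weakly $L_-$ invariant, and there is a linear map $A:\cW\to\cW$ with $Aw\in H(w)$ for all $w\in\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $w\in\cW$. Since $\R w\subseteq\cK$, condition \eqref{eq:inward} gives $y\in H(w)\cap\cK$ and $y'\in H(-w)\cap\cK$. Then $y+y'\in H(0)\cap\cK\subseteq\cW$, so $y\in\cW$ by \eqref{eq:face}.

(ii): The subspace $H(0)\cap\cK$ lies in $\cW$. Hence it equals $H_\cW(0)$, and (i) applies. Given $y\in H_\cW(w)$, choose $y'\in H_\cW(-w)$. Then $-(y+y')\in H_\cW(0)$, and so $-y=y'-(y+y')\in H_\cW(-w)$. Thus $\gr(H_\cW)$ is a subspace. To obtain $A$, select a value of $H_\cW$ at each vector of a basis of $\cW$.
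\end{proof}

\section{Main results}\label{sec:main}
We start with the role of $H(0)$. Nonzero vectors in $H(0)\cap\cK$ make the values of $H_\cK$ unbounded, which obstructs fixed point arguments. However, such vectors produce eigenvectors directly.

\begin{lemma}\label{lem:large}
Let $H:\R^n\rightrightarrows\R^n$ be a convex process, $\cK$ an $H$ inward convex cone and $0\neq e\in H(0)\cap\cK$. Then $\sigma(H,e+\cK)$ contains all sufficiently large real numbers.
\end{lemma}

\begin{proof}
Put $x_0=e$ and choose recursively $y_k\in H(x_k)$ and $\mu_k\in\R$ with $x_{k+1}:=y_k+\mu_kx_k\in\cK$. Let $N\geq0$ be the least integer with $x_{N+1}\in\cV:=\spn\{x_0,\dots,x_N\}$. Then $x_0,\dots,x_N$ is a basis of $\cV$, and $Ax_k=y_k$ for $0\leq k\leq N$ defines a linear map $A:\cV\to\cV$. By induction, $A^je\in x_j+\spn\{x_0,\dots,x_{j-1}\}$ for $j\leq N$. For large $\lambda$ we therefore have
\[
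\xi:=(\lambda I-A)^{-1}e=\sum_{j\geq0}\lambda^{-j-1}A^je=\sum_{k=0}^Nc_kx_k,\qquad c_k=\lambda^{-k-1}\big(1+O(1/\lambda)\big)>0.
\]
Hence $\xi\neq0$ and $A\xi=\sum_kc_ky_k\in H(\xi)$. It follows that $\lambda\xi=A\xi+e\in H(\xi)+H(0)\subseteq H(\xi)$. Finally, $\xi/c_0\in e+\cK$.
\end{proof}

For comparison, we now state the theorem that we are going to improve.

\begin{proposition}[{Eising and Camlibel \cite[Thm.~3.7]{EC}}]\label{prop:EC}
Consider a convex process $H:\R^n\rightrightarrows\R^n$ and a weakly $H$ invariant closed convex cone $\cK$ with $\cW=\lin(\cK)$. Assume that
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=4em]
\item $H$ is closed,
\item $H(0)\cap\cK$ is a subspace,
\item $\cW$ is weakly $L_-$ invariant,
\item $\cW\subseteq(L_--\lambda I)(\cW)$ for all $\lambda\geq0$.
\end{enumerate}
Then $\cK=\cW$ if and only if $\sigma(H,\cK\setminus\cW)\cap\R_+=\emptyset$.
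\end{proposition}

By Lemma~\ref{lem:lin}, (A3) follows from (A2). Hypotheses (A1) and (A2) serve to make the process induced modulo $\cW$ closed, with bounded values. Without (A2) the induced process can fail to be closed even if $H$ is closed (see Example~\ref{ex:open}). We therefore need a theorem for pointed cones that makes no topological assumption on the process. Passing to the closure of the graph does not provide one, since the eigenvectors found in that way need not be eigenvectors of the original process.

\begin{theorem}\label{thm:pointed}
Let $H:\R^n\rightrightarrows\R^n$ be a convex process and let $\cK\neq\{0\}$ be an $H$ inward closed convex pointed cone. Then $\cK$ contains an eigenvector of $H$.
\end{theorem}

\begin{proof}
Suppose that it does not. Call a cone \emph{admissible} if it is a nonzero closed convex $H$ inward subcone of $\cK$. Fix an admissible cone $\cC$ of least dimension and let $\cV=\spn\cC$. Then every admissible subcone of $\cC$ spans $\cV$. Put $\cG=\gr(H)\cap(\cC\times\cV)$. If $x\in\cC$, $y\in H(x)$ and $y+\mu x\in\cC$, then $(x,y)\in\cG$. In particular, each $x\in\cC$ is the first component of a pair in $\cG$. For $\lambda\in\R$, define the closed convex cone
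\[
\cQ_\lambda=\{p\in\cV\mid\ip{p}{y}\leq\lambda\ip{p}{x}\text{ for all }(x,y)\in\cG\}.
\]

\emph{Step 1: no $\cQ_\lambda$ is a subspace.} The cone $\cQ_\lambda$ is the polar, in $\cV$, of the convex cone $\cD=\{y-\lambda x\mid(x,y)\in\cG\}$. Suppose that $\cQ_\lambda$ is a subspace. Then so is $\cl(\cD)$. A convex set contains the relative interior of its closure \cite[Thm.~6.3]{Rock}, so $\cD$ itself is a subspace. Take $(x,y)\in\cG$ with $x\neq0$. There is $(x',y')\in\cG$ with $y'-\lambda x'=-(y-\lambda x)$. Then $\lambda(x+x')=y+y'\in H(x+x')$, and $x+x'\neq0$ because $\cC$ is pointed. This contradicts our supposition.

\emph{Step 2: cutting preserves inwardness.} Let $\cE\subseteq\cC$ be admissible, and let $p_i\in\cQ_{\lambda_i}$ be a family with $\inf_i\lambda_i>-\infty$. We claim that
\[
\cE'=\{x\in\cE\mid\ip{p_i}{x}\leq0\text{ for all }i\}
\]
is $H$ inward. Given $x\in\cE'$, choose $y\in H(x)$ and $\mu\geq-\inf_i\lambda_i$ with $y+\mu x\in\cE$. Then
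\[
\ip{p_i}{y+\mu x}\leq(\lambda_i+\mu)\ip{p_i}{x}\leq0
\]
for all $i$, so that $y+\mu x\in\cE'$. Consequently, if $\cE'\neq\{0\}$, then $\cE'$ is admissible and spans $\cV$.

\emph{Step 3: a single cut leaves a nonzero cone.} Let $\cE\subseteq\cC$ be admissible, and consider the continuous function
\[
m(p)=\min\{\ip{p}{x}\mid x\in\cE,\ |x|=1\}.
\]
We claim that $m(p)<0$ for all $\lambda\in\R$ and all nonzero $p\in\cQ_\lambda$.

If $p\in\cQ_\lambda$ and $m(p)=0$, then the cone $\{x\in\cE\mid\ip{p}{x}\leq0\}$ is nonzero and orthogonal to $p$. It spans $\cV$ by Step~2, so $p=0$.

Next, suppose that $p,q\in\cQ_\lambda$ satisfy $m(p)<0<m(q)$. Then $m$ vanishes somewhere on the segment from $p$ to $q$. By the previous paragraph this segment contains $0$, so $p$ is a negative multiple of $q$. Every other nonzero element of $\cQ_\lambda$ can be paired in the same way with $p$ or with $q$. Hence $\cQ_\lambda=\R q$, contrary to Step~1.

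It follows that the two sets
\[
S_\pm=\{\lambda\in\R\mid\pm m(p)\geq0\text{ for some }p\in\cQ_\lambda\text{ with }|p|=1\}
\]
are disjoint. They cover $\R$, since $\cQ_\lambda\neq\{0\}$ by Step~1. They are closed, since $\{(\lambda,p)\mid p\in\cQ_\lambda\}$ is closed and the unit sphere is compact. As $\R$ is connected, one of them is $\R$ and the other is empty. Now fix $0\neq x\in\cE$, $y\in H(x)$ and $\mu$ with $y+\mu x\in\cE$. If $\lambda\in S_+$, then some $p\in\cQ_\lambda$ has $m(p)>0$, and
\[
0\leq\ip{p}{y+\mu x}\leq(\lambda+\mu)\ip{p}{x}
\]
gives $\lambda\geq-\mu$. Thus $S_+\neq\R$. So $S_+$ is empty, which proves the claim.

\emph{Step 4: infinitely many cuts.} For $k=1,2,\dots$ choose a unit vector $p_k\in\cQ_k$, and put
\[
\cC_0=\cC,\qquad\cC_k=\{x\in\cC_{k-1}\mid\ip{p_k}{x}\leq0\}.
\]
By Steps~2 and~3 and induction, all $\cC_k$ are admissible. Their intersection $\cC_\infty$ is nonzero by compactness of the unit sphere. Step~2, applied to $\cC$ and the whole sequence $(p_k)$, shows that $\cC_\infty$ spans $\cV$.

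Let $p\in\cV$ be a cluster point of $(p_k)$. For $(x,y)\in\cG$ we have $\ip{p_k}{x}\geq-|y|/k$. Hence $\ip{p}{x}\geq0$ for all $x\in\cC$. On the other hand, $\ip{p}{x}\leq0$ for all $x\in\cC_\infty$. So the unit vector $p\in\cV$ is orthogonal to $\cC_\infty$, which spans $\cV$. This is a contradiction.
\end{proof}

We can now prove the main result, in which the cone may contain lines.

\begin{theorem}\label{thm:main}
Let $H:\R^n\rightrightarrows\R^n$ be a convex process and let $\cK$ be an $H$ inward closed convex cone that is not a subspace. Write $\cW=\lin(\cK)$, $d=\dim\cW$ and $\Lambda=\Lambda(H,\cK)$.
\begin{enumerate}
\item The set $\Lambda$ is nonempty. If $\cK$ is weakly $H$ invariant, then $\Lambda\cap\R_+\neq\emptyset$.
\item If $\lambda\in\Lambda$ and $\cW\cap(H-\lambda I)(\cK)$ is a subspace, then $\lambda\in\sigma(H,\cK\setminus\cW)$.
\item If $H(0)\cap\cK\not\subseteq\cW$, then $\sigma(H,\cK\setminus\cW)$ contains all sufficiently large real numbers.
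\item If $H(0)\cap\cK$ is a subspace, then all but at most $d$ elements of $\Lambda$ belong to $\sigma(H,\cK\setminus\cW)$. Moreover, for every $\lambda\in\Lambda$ there is $\xi\in\cK\setminus\cW$ with $0\in(H-\lambda I)^{d+1}(\xi)$.
\item If $H(0)\cap\cK$ is a subspace and $H$ is closed, then
\begin{equation}\label{eq:rho}
\rho=\max\{\lambda\in\R\mid H(x)\cap(\lambda x+\cK)\neq\emptyset\text{ for some }x\in\cK\setminus\cW\}
\end{equation}
exists and is the largest element of $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove 1, let $P$ be the orthogonal projection onto $\cW^\perp$. The cone $P\cK=\cK\cap\cW^\perp$ is nonzero, closed and pointed. Define the convex process $\widehat H$ by
\begin{equation}\label{eq:hat}
\gr(\widehat H)=\{(Px,Py)\mid x\in\cK,\ y\in H(x)\}.
\end{equation}
Applying $P$ to \eqref{eq:inward} shows that $P\cK$ is $\widehat H$ inward. Theorem~\ref{thm:pointed} gives $\lambda\in\R$, $x\in\cK$ and $y\in H(x)$ with $Px\neq0$ and $Py=\lambda Px$. That is, $x\notin\cW$ and $y-\lambda x\in\cW$, so $\lambda\in\Lambda$. If $\cK$ is weakly $H$ invariant, we apply this argument to $H_\cK$. Then $y\in\cK$, and hence $\lambda x\in\cK$. Since $-x\notin\cK$, we get $\lambda\geq0$.

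To prove 2, take $x\in\cK\setminus\cW$ and $w\in(H-\lambda I)(x)\cap\cW$. By assumption, $-w\in(H-\lambda I)(x')$ for some $x'\in\cK$. Then $0\in(H-\lambda I)(x+x')$, and $x+x'\in\cK\setminus\cW$ by \eqref{eq:face}.

Statement 3 follows from \eqref{eq:face} and Lemma~\ref{lem:large}, applied with $e\notin\cW$.

To prove 4, let $A:\cW\to\cW$ be as in Lemma~\ref{lem:lin}. If $\lambda\in\Lambda$ is not one of the at most $d$ eigenvalues of $A$, then $\cW=(A-\lambda I)\cW\subseteq(H-\lambda I)(\cK)$, and statement 2 applies. For arbitrary $\lambda\in\Lambda$, take $x\in\cK\setminus\cW$ and $w\in(H-\lambda I)(x)\cap\cW$. The Fitting decomposition gives $\cW=\im(A-\lambda I)+\ker(A-\lambda I)^d$. So there is $\zeta\in\cW$ with
\[
w':=w+(A-\lambda I)\zeta\in\ker(A-\lambda I)^d.
\]
The vector $\xi=x+\zeta$ lies in $\cK\setminus\cW$. We have $w'\in(H-\lambda I)(\xi)$ and $0\in(H-\lambda I)^d(w')$, as required.

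To prove 5, let $M$ be the set in \eqref{eq:rho}. It contains $\Lambda$, so it is nonempty. The cone $\cG=\gr(H)-(\{0\}\times\cK)$ is closed by \eqref{eq:closed}. Hence the convex cones
\[
\cK_\lambda:=\{x\in\cK\mid(H-\lambda I)(x)\cap\cK\neq\emptyset\}=\{x\in\cK\mid(x,\lambda x)\in\cG\}
\]
are closed. Lemma~\ref{lem:lin} gives $\cW\subseteq\cK_\lambda\subseteq\cK$, so $\lin(\cK_\lambda)=\cW$. Thus $\lambda\in M$ if and only if $(x,\lambda x)\in\cG$ for some unit vector $x\in\cK\cap\cW^\perp$. By compactness, $M$ is closed. If $M$ were unbounded above, then dividing by $\lambda$ and passing to a limit would give a unit vector $x\in\cK\cap\cW^\perp$ with $(0,x)\in\cG$. Then $x+\cK$ would meet $H(0)\cap\cK\subseteq\cW$, contrary to \eqref{eq:face}. So $\rho=\max M$ exists, and $\cK_\rho\neq\cW$.

Let $F=(H-\rho I)_\cK$, so that $\dom(F)=\cK_\rho$. We check that $\cK_\rho$ is $F$ inward. Take $x\in\cK_\rho$ and $z\in F(x)$. Since $z\in\cK$ and $\cK$ is $H$ inward, there are $z'\in(H-\rho I)(z)$ and $\mu\geq0$ with $z'+\mu z\in\cK$. Then $z'+\mu z\in F(z+\mu x)$, and so $z+\mu x\in\cK_\rho$.

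Statement 1, applied to $F$ and $\cK_\rho$, now gives $\nu\in\R$, $x\in\cK_\rho\setminus\cW$ and $z\in F(x)$ with $z-\nu x\in\cW$. As $z\in\cK$, we have $\nu\geq0$. Also $\rho+\nu\in\Lambda\subseteq M$. Hence $\nu=0$ and $\rho=\max\Lambda$.
\end{proof}

The first consequence is the spectral test of Proposition~\ref{prop:EC} under weaker hypotheses.

\begin{corollary}\label{cor:test}
Let $H:\R^n\rightrightarrows\R^n$ be a convex process, $\cK$ a weakly $H$ invariant closed convex cone and $\cW=\lin(\cK)$.
\begin{enumerate}[label=\roman*.]
\item Suppose that $\cW\subseteq(H-\lambda I)(\cK)$ for all $\lambda\geq0$. Then $\cK=\cW$ if and only if $\sigma(H,\cK\setminus\cW)\cap\R_+=\emptyset$.
\item Suppose that $H(0)\cap\cK$ is a subspace. Then $\cK=\cW$ if and only if $\cK\setminus\cW$ contains no generalized eigenvector of $H$ for any $\lambda\geq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
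The ``only if'' parts are trivial. If $\cK\neq\cW$, combine statement 1 of Theorem~\ref{thm:main} with statement 2 for (i), and with statement 4 for (ii).
\end{proof}

Since $(L_--\lambda I)(\cW)\subseteq(H-\lambda I)(\cK)$, the hypothesis of (i) follows from (A4). Thus (A1), (A2) and (A3) can all be deleted from Proposition~\ref{prop:EC}. If (A1) and (A2) do hold and $\cK\neq\cW$, then statements 2 and 5 show that surjectivity is needed only at the single number $\rho\geq0$. This number is then the largest eigenvalue with an eigenvector in $\cK\setminus\cW$.

The second consequence is an existence criterion with no hypothesis on the process other than weak invariance.

\begin{corollary}\label{cor:exist}
Let $H:\R^n\rightrightarrows\R^n$ be a convex process and $\cK$ a weakly $H$ invariant closed convex cone. Then $\sigma(H,\cK)\cap\R_+=\emptyset$ if and only if $\cK$ is a subspace and $H_\cK$ is a single-valued linear map on $\cK$ without nonnegative eigenvalues.
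\end{corollary}

\begin{proof}
Suppose that $\sigma(H,\cK)\cap\R_+=\emptyset$ and put $\cW=\lin(\cK)$. Lemma~\ref{lem:large} gives $H(0)\cap\cK=\{0\}$. By Lemma~\ref{lem:lin}, $H_\cW$ is then a single-valued linear map $A:\cW\to\cW$. It has no nonnegative eigenvalue, so $(A-\lambda I)\cW=\cW$ for all $\lambda\geq0$. Corollary~\ref{cor:test}(i) yields $\cK=\cW$. The converse holds because an eigenvector of $H$ in $\cK$ with eigenvalue $\lambda\geq0$ is an eigenvector of $H_\cK$ with the same eigenvalue.
\end{proof}

In the next example the process is closed, while (A2), (A3) and (A4) all fail.

\begin{example}\label{ex:open}
Let $\cK=\R_+\times\R$, so that $\cW=\{0\}\times\R$. Put
\[
\varphi(a,b)=\frac{a^2}{b-a}+\frac{a^2}{2a-b}\quad\text{for }a<b<2a,
\]
with $\varphi(0,0)=0$ and $\varphi=+\infty$ elsewhere. This function is sublinear and lower semicontinuous. Hence
\[
H(a,w)=\{(b,z)\in\R^2\mid z\geq\varphi(a,b)+|w|-2w\}
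\]
is a closed convex process, and $\cK$ is weakly $H$ invariant. The set $H(0)\cap\cK=\{0\}\times\R_+$ is not a subspace, and $\gr(L_-)=\{0\}$. On the other hand,
\[
(H-\lambda I)(0,w)=\{0\}\times[-(1+\lambda)w,\infty)\quad\text{for }w\geq0.
\]
For each $\lambda\geq0$ these sets cover $\cW$, so Corollary~\ref{cor:test}(i) applies. In fact, $\sigma(H,\cK\setminus\cW)=\Lambda(H,\cK)$ is the open interval $(1,2)$. In particular, the process $\widehat H$ in \eqref{eq:hat} is not closed.
\end{example}

\section{Examining the assumptions}\label{sec:sharp}
We have removed closedness of the process, but we have kept closedness of the cone. In this section we first show that the latter cannot be dispensed with for any cone. We then turn to the other remaining assumptions.

The construction uses a sequential form of the classical lexicographic description of orderings of $\R^n$ (cf.\ \cite{HW}).

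\begin{lemma}\label{lem:lex}
For every pointed convex cone $\cP\subseteq\R^n$ there is a sequence $(p_k)$ in $\R^n$ such that $\ip{p_k}{x}\to-\infty$ for all $x\in\cP\setminus\{0\}$.
\end{lemma}

\begin{proof}
We use induction on the dimension of $\cP$, the case $\cP=\{0\}$ being trivial. If $\cP\neq\{0\}$, then $0\notin\ri(\cP)$. So there is a vector $a$ such that $\ip{a}{\cdot}$ is nonpositive and not identically zero on $\cP$. The cone $\cP\cap a^\perp$ has smaller dimension. Let $(p_k')$ be a sequence for it, and put $p_k=p_k'+k(1+|p_k'|)a$. On $\cP\cap a^\perp$ the two sequences take the same values. For the other $x\in\cP$ we have
\[
\ip{p_k}{x}\leq(1+|p_k'|)\big(|x|+k\ip{a}{x}\big)\to-\infty.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cones}
For a convex cone $\cK\subseteq\R^n$, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $\cK$ is closed and is not a subspace.
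\item $\sigma(H,\cK)\cap\R_+\neq\emptyset$ for every convex process $H$ such that $\cK$ is weakly $H$ invariant.
\item $\sigma(H,\cK)\cap\R_+\neq\emptyset$ for every convex process $H$ such that $\cK$ is weakly $H$ invariant and \textup{(A1)--(A4)} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:exist} shows that (i) implies (ii), and (ii) clearly implies (iii). If $\cK$ is a subspace, then $H=-I$ violates (iii). It remains to show that (iii) fails when $\cK$ is not closed.

Assume first that $\cK$ is pointed. Take $u\in\ri(\cK)$ and $v\in\cl(\cK)\setminus\cK$. Then $u+tv\in\ri(\cK)$ for all $t\geq0$ by \cite[Thm.~6.1]{Rock}. Since $0\notin\ri(\cK)$ and $v\notin\cK$, the vectors $u$ and $v$ are linearly independent.

The cone $\cP=\cK-\R_+v$ is pointed. Indeed, if $x+x'=(t+t')v$ with $x,x'\in\cK$ and $t,t'\geq0$, then $t=t'=0$ and hence $x=x'=0$. Let $(p_k)$ be given by Lemma~\ref{lem:lex}, and put $c_k=-\ip{p_k}{u}$. Both $c_k$ and $\ip{p_k}{v}$ tend to $+\infty$. After passing to a subsequence, we have $0<c_1<c_2<\cdots$ and $\ip{p_k}{v}\geq1$ for all $k$. By linear independence, there is $\gamma>0$ with $\gamma|u+tv|>c_1t$ for all $t\geq0$. Define
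\[
H(x)=\big\{\alpha u+\beta v\ \big|\ \alpha\geq0,\ \beta\geq\gamma|x|,\ \beta\geq c_{k+1}\big(\alpha+\ip{p_k}{x}\big)\text{ for all }k\geq1\big\}.
\]
This is a closed convex process. We have $H(0)=\R_+v$, so $H(0)\cap\cK=\{0\}$. Conditions (A3) and (A4) are trivial for a pointed cone. If $0\neq x\in\cK$, then $1+\ip{p_k}{x}\leq0$ for all but finitely many $k$. Hence $u+\beta v\in H(x)\cap\cK$ for large $\beta$, and $\cK$ is weakly $H$ invariant.

Suppose that $\lambda\xi=\alpha u+\beta v\in H(\xi)$ with $0\neq\xi\in\cK$ and $\lambda\geq0$. Then $\beta>0$, so $\lambda>0$. Also $\alpha>0$, because $v\notin\cK$. After rescaling $\xi$, we may assume that $\xi=u+tv$, $\alpha=\lambda$ and $\beta=\lambda t$ with $t>0$. The inequality $\beta\geq\gamma|\xi|$ gives $\lambda>c_1$. Thus $c_k<\lambda\leq c_{k+1}$ for some $k$, and
\[
\lambda t\geq c_{k+1}\big(\lambda-c_k+t\ip{p_k}{v}\big)>c_{k+1}t\geq\lambda t.
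\]
This contradiction shows that (iii) fails.

In general, let $\cW=\lin(\cK)$ and write $\cK=\cW\oplus\cK'$ with $\cK'=\cK\cap\cW^\perp$. The cone $\cK'$ is pointed and not closed. Let $H'$ be the process constructed above for $\cK'$ in the space $\cW^\perp$, and put $H(w+x)=-w+H'(x)$ for $w\in\cW$ and $x\in\cW^\perp$. Then $H$ is closed, $H(0)\cap\cK=\{0\}$, and $\cK$ is weakly $H$ invariant. Since $-w\in L_-(w)$ for all $w\in\cW$, conditions (A3) and (A4) hold as well. If $w+x\in\cK$ and $\lambda(w+x)\in H(w+x)$ with $\lambda\geq0$, then $\lambda w=-w$ and $\lambda x\in H'(x)$. Hence $w=x=0$, and (iii) fails again.
\end{proof}

To place an eigenvector outside $\lin(\cK)$, some surjectivity is needed. The next theorem determines exactly which restrictions of $H$ to $\lin(\cK)$ guarantee such an eigenvector. Let $\cW\neq\R^n$ be a subspace and let $T$ be a convex process with $\gr(T)\subseteq\cW\times\cW$. By an \emph{extension} of $T$ we mean a pair $(H,\cK)$, where $H$ is a convex process with $H_\cW=T$ and $\cK\neq\cW$ is a weakly $H$ invariant closed convex cone with $\lin(\cK)=\cW$.

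\begin{theorem}\label{thm:ext}
Every extension $(H,\cK)$ of $T$ satisfies $\sigma(H,\cK\setminus\cW)\cap\R_+\neq\emptyset$ if and only if $\dom(T)\neq\cW$ or $(T-\lambda I)(\cW)=\cW$ for all $\lambda\geq0$.
\end{theorem}

\begin{proof}
If $\dom(T)\neq\cW$, then every extension has $H(0)\cap\cK\not\subseteq\cW$ by Lemma~\ref{lem:lin}, and statement 3 of Theorem~\ref{thm:main} applies. If $(T-\lambda I)(\cW)=\cW$ for all $\lambda\geq0$, then Corollary~\ref{cor:test}(i) applies.

Conversely, suppose that $\dom(T)=\cW$ and that $w_0\in\cW\setminus(T-\lambda_0I)(\cW)$ for some $\lambda_0\geq0$. Take $u\notin\cW$ and define
\[
\cK=\R_+u+\cW,\qquad\gr(H)=\R_+(u,\lambda_0u-w_0)+\gr(T).
\]
This is an extension of $T$. An eigenvector in $\cK\setminus\cW$ can be scaled to the form $u+w$ with $w\in\cW$. Its eigenvalue must be $\lambda_0$, and then $w_0\in(T-\lambda_0I)(w)$, which is impossible.
\end{proof}

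The following two examples concern the hypotheses of statements 4 and 5 of Theorem~\ref{thm:main}.

\begin{example}
In statement 4 it is not enough to assume that $H(0)\cap\cK\subseteq\cW$. Let $\cK=\R_+\times\R$ and $H(a,w)=\{(a,z)\mid z\geq a+w+|w|\}$. Then $H$ is closed, $\cK$ is weakly $H$ invariant and $H(0)=\{0\}\times\R_+$. A generalized eigenvector $(a,w)$ with $a>0$ would have to correspond to $\lambda=1$. However, $(H-I)^q(a,w)\subseteq\{0\}\times[a,\infty)$ for all $q\geq1$.
\end{example}

\begin{example}\label{ex:lorentz}
Example~\ref{ex:open} shows that statement 5 needs the condition on $H(0)$. It needs closedness of $H$ too. Let
\[
\cK=\{x\in\R^3\mid x_1\geq0,\ x_3\geq0,\ x_1x_3\geq x_2^2\},\qquad Ax=(x_1,\ x_1+x_2,\ x_1+2x_2+x_3).
\]
Then $A\cK\subseteq\cK$. With $e=(0,0,1)$ and $\cK_0=\{x\in\cK\mid x_1>0\}\cup\{0\}$, put
\[
\gr(H)=\{(x+te,Ax)\mid x\in\cK_0,\ t\geq0\}.
\]
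The cone $\cK$ is weakly $H$ invariant and $H(0)=\{0\}$. The equation $Ax=\lambda(x+te)$ has no solution with $x_1>0$, so $\Lambda(H,\cK)=\{0\}$. Yet for every $\lambda<1$ we have $Ax-\lambda x\in\cK$ for $x=(1,0,b)$ with $b$ large.
\end{example}

Finally, inwardness says that $H(x)$ meets $\cK+\R x$. The closure of this set is the tangent cone to $\cK$ at $x$, which is used in the continuous-time theory \cite{AFO}. Without further assumptions, tangency cannot replace inwardness in Theorem~\ref{thm:pointed}, even for linear processes.

\begin{example}
Let $\cK$ be as in Example~\ref{ex:lorentz}, let $H(x)=\R\times\{x_1+x_3\}\times\{-x_2\}$, and take $x\in\cK$. If $x_3>0$, choose $\mu$ with $\mu x_3>x_2$. Then $y+\mu x\in\cK$ for $y\in H(x)$ with $y_1$ large. If $x_3=0$, then $x=(x_1,0,0)$ and $(0,x_1,0)\in H(x)\cap\cl(\cK+\R x)$. So $H(x)$ always meets the tangent cone. However, $\lambda x\in H(x)$ implies $x_1+(1+\lambda^2)x_3=0$, and hence $x=0$.
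\end{example}

\section{Extending to locally compact cones}\label{sec:lcs}
The definitions of Section~\ref{sec:prelim} make sense in any real Hausdorff locally convex space $X$. The proof of Theorem~\ref{thm:pointed} relied on finite dimension, but for closed processes the cutting argument can be completed in another way. We will use two classical facts.
\begin{enumerate}[label=(\alph*)]
\item If $\cK\neq\{0\}$ is a closed, pointed, locally compact convex cone, then there is a continuous linear functional $q$, positive on $\cK\setminus\{0\}$, such that $\cB=\{x\in\cK\mid q(x)=1\}$ is compact \cite{Klee2}.
\item The implication \eqref{eq:closed} holds for closed convex cones in a Hausdorff locally convex space if one of them is locally compact. This is Dieudonn\'e's theorem \cite[Thm.~1.1.8]{Zal}.
\end{enumerate}

\begin{theorem}\label{thm:lcs}
Let $H:X\rightrightarrows X$ be a closed convex process and let $\cK\subseteq X$ be an $H$ inward, closed, locally compact convex cone that is not a subspace. Suppose that $\cK$ is pointed or that $H(0)\cap\cK$ is a subspace. Then $\lin(\cK)$ is finite-dimensional, and statements 1, 2 and 4 of Theorem~\ref{thm:main} hold.
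\end{theorem}

\begin{proof}
We first show that a pointed $\cK$ contains an eigenvector. Suppose that it does not, and take $q$ and $\cB$ as in (a). For each $\lambda\in\R$, the nonempty convex set $(H-\lambda I)(\cB)$ does not contain $0$. It is closed, since $H$ is closed and $\cB$ is compact. Let $\cQ_\lambda$ be the convex set of continuous linear functionals whose supremum on $(H-\lambda I)(\cB)$ is negative. By strict separation, $\cQ_\lambda\neq\emptyset$. Every $p\in\cQ_\lambda$ is bounded on $\cB$, so it belongs to $\cQ_{\lambda'}$ for all $\lambda'$ near $\lambda$. It also satisfies
\begin{equation}\label{eq:strict}
p(y+\mu x)<(\lambda+\mu)p(x)\quad\text{for all }x\in\cK\setminus\{0\},\ y\in H(x),\ \mu\in\R.
\end{equation}

Let $\cE\subseteq\cK$ be a nonzero closed convex $H$ inward cone, and put $m(p)=\min_{\cE\cap\cB}p$. Suppose that $p\in\cQ_\lambda$ and $m(p)=0$. Take a minimizer $x$, and $y\in H(x)$ and $\mu$ with $y+\mu x\in\cE$. Then \eqref{eq:strict} gives $p(y+\mu x)<0$, contradicting $m(p)=0$. As $m$ is continuous on segments, it therefore has a constant nonzero sign on $\cQ_\lambda$. This sign is locally constant in $\lambda$, hence constant. It is negative, as we see by fixing $0\neq x\in\cE$, $y\in H(x)$ and $\mu$ with $y+\mu x\in\cE$ and taking $\lambda=-\mu$ in \eqref{eq:strict}. Thus every element of every $\cQ_\lambda$ takes a negative value on every such cone $\cE$.

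Choose $p_k\in\cQ_{4^k}$ for $k\geq1$. By \eqref{eq:strict} and the computation in Step~2 of the proof of Theorem~\ref{thm:pointed}, intersecting $\cK$ with any family of the half-spaces $\{p_k\leq0\}$ gives an inward cone. By the previous paragraph and induction, the finite intersections are nonzero. Since $\cB$ is compact,
\[
\cE=\{x\in\cK\mid p_k(x)\leq0\text{ for all }k\}
\]
is a nonzero closed convex inward cone. So we can rescale each $p_k$ by a positive factor to make its minimum on $\cE\cap\cB$ equal to $-1$. Let $x_k$ be a minimizer, and let $x\in\cE\cap\cB$ be a cluster point of the convex combinations $2^{-N}x_1+\sum_{k=1}^N2^{-k}x_k$. Then $p_k(x)\leq-2^{-k}$ for all $k$. Choose $y\in H(x)$ and $\mu\geq0$ with $z=y+\mu x\in\cE$. We obtain
\[
-q(z)\leq p_k(z)<(4^k+\mu)p_k(x)\leq-2^k\quad\text{for all }k,
\]
which is impossible. Hence $\cK$ contains an eigenvector.

In the general case, $\cW=\lin(\cK)$ is a locally compact subspace, so it is finite-dimensional. Let $P$ be a continuous projection with kernel $\cW$. Then $P\cK=\cK\cap\im P$ is nonzero, closed, pointed and locally compact. The closed cone $\cG=\gr(H)\cap(\cK\times X)$ meets $\cW\times\cW$ in $\gr(H_\cW)$. This set is a subspace, either because $\cW=\{0\}$ or by Lemma~\ref{lem:lin}, whose proof is algebraic. By (b), the process $\widehat H$ of \eqref{eq:hat} has the closed graph
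\[
\gr(\widehat H)=\big(\cG+(\cW\times\cW)\big)\cap(\im P\times\im P).
\]
By the first part, $\widehat H$ has an eigenvector in $P\cK$. If $\cK$ is weakly $H$ invariant, the same reasoning applies to $H_\cK$. The remaining arguments for statements 1, 2 and 4 are algebraic and carry over unchanged.
\end{proof}

In particular, Proposition~\ref{prop:EC} holds for locally compact cones in $X$. In contrast with the finite-dimensional case, closedness of $H$ cannot be omitted here.

\begin{example}
Let $X=\R\times\ell^2$ with the weak topology. The cone $\cK=\{(t,x)\mid\|x\|\leq t\}$ is closed, pointed and locally compact. Let $\cU$ be the set of finitely supported sequences with positive sum. Define a convex process by $H(t,x)=\{t\}\times(x+\cU)$ for $t>0$, $H(0,0)=\{(0,0)\}$, and $H(t,x)=\emptyset$ otherwise. Since $\cU$ is norm dense in $\ell^2$, the cone $\cK$ is weakly $H$ invariant. An eigenvector would have eigenvalue $1$ and would force $0\in\cU$. So $H$ has no eigenvector.
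\end{example}

\end{document}
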